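# NP-Hardness of Approximating Nash Social Welfare with Three Identical Hypergraph Valuations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study Nash social welfare for a fixed number $n$ of agents whose supermodular valuations are explicit hypergraphs with at most $L$ hyperedges. We show that the problem is NP-hard to approximate within $L^{0.08}$ already for three identical agents. For every $\beta>0$, it is NP-hard within $L^{1-\beta}$ once $n$ is a large enough constant, while $L^{1-1/n}$ is always achievable. For fixed $n\ge3$ and hyperedges of size at most $d$, the best polynomial-time factor is $2^{\Theta(d)}$ unless P = NP.

## 1 INTRODUCTION

In the Nash social welfare (NSW) problem, a set $B$ of indivisible items is divided into bundles $B_1,\dots,B_n$ for $n$ agents with valuations $v_a:2^B\to\mathbb R_{\ge0}$. The objective is to maximize $(\prod_a v_a(B_a))^{1/n}$. An allocation is $c$-approximate if its NSW is at least $OPT/c$.

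Bebchuk [5] proved that, for supermodular valuations, finding a $c$-approximate allocation is NP-hard for every constant $c$. That reduction uses a growing number of agents, one of whom has exponentially large values. We ask how much hardness remains when the number of agents is fixed, the values are small, and every complementarity is listed in the input.

In this setting the factor cannot be unbounded, since enumeration achieves a factor polynomial in the input size. We show that a polynomial factor is also necessary, even for three agents who share one valuation.

## 2 PRELIMINARIES

*Classes of valuation functions.*

1. A valuation $v$ is supermodular if $v(S\cup T)+v(S\cap T)\ge v(S)+v(T)$ for all $S,T$.
2. A hypergraph valuation [1] is given by a list of nonempty sets $H\subseteq B$ with weights $c_H>0$. Its value is $v(S)=\sum_{H\subseteq S}c_H$.
3. A hypergraph valuation is unweighted if its hyperedges are distinct and have weight 1.

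Hypergraph valuations are normalized, monotone and supermodular, because each function $S\mapsto\mathbb 1_{H\subseteq S}$ is. We write $L$ for the largest number of hyperedges of an agent, and $d$ for an upper bound on their size.

*Known tools.* A Label Cover instance is a biregular bipartite multigraph on $U\cup W$ in which each edge $(u,w)$ carries a map $\pi:\Sigma_W\to\Sigma_U$. A labeling $\sigma$ satisfies the edge if $\pi(\sigma_w)=\sigma_u$. The value of the instance is the largest fraction of edges that a labeling satisfies.

**Fact 2.1** ([4, 21]). For every $\eta>0$ there are fixed alphabets for which it is NP-hard to distinguish instances of value 1 from instances of value at most $\eta$.

**Fact 2.2** ([17]). For every fixed $\Delta\ge3$, one can construct in time $\mathrm{poly}(M)$ a $\Delta$-regular graph on at least $M$ vertices whose random-walk matrix has all nontrivial eigenvalues at most $2/\sqrt\Delta$ in absolute value.

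**Fact 2.3** (Zuckerman's dispersers [24]). For every $\delta>0$ there is a constant $C$ with the following property. For every fixed $\rho\in(0,1/2)$ and every sufficiently large power of two $N$, one can construct in time $\mathrm{poly}(N)$ a list of $N$ tuples in $[M']^\ell$, where
$$M'\ge N^{1/C},\qquad \ell\le \frac{C\log_2N}{\log_2(1/\rho)},$$
such that any $N^\delta$ or more of the tuples together contain at least $\rho M'$ distinct elements.

## 3 PRIOR WORK

For additive valuations, NSW is APX-hard [15], but it has an FPTAS when the number of agents is fixed [18]. For valuations with complements, Bebchuk [5] ruled out every constant factor, with all agents but one additive. Pyne, Viswanathan, Yang and Zick [20] showed that deciding whether the optimum is positive is NP-hard even when complements are pairs of items. Both reductions use a growing number of agents. For fixed $n$ and hypergraph valuations, positivity can be decided in polynomial time.

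For two unweighted hypergraph valuations, maximizing the product is the Maximum Edge Biclique problem: join a hyperedge of the first agent to a hyperedge of the second when they are disjoint. The inapproximability results that we know for bicliques assume more than P ≠ NP. They use the hardness of refuting random formulas [7], the absence of subexponential randomized algorithms for SAT [3, 14], or the Small Set Expansion Hypothesis [16]. A recent preprint [19] proves NP-hardness of approximation for the related Uniform Sparsest Cut problem. We do not use it, and we do not know whether its methods apply to bicliques.

Our reduction builds on the theory of clique hardness [8, 10]. Its query pattern is the bipartite test of Samorodnitsky and Trevisan [22], and its Fourier estimate is in the style of Håstad and Wigderson [11]. Querying whole subcubes is an idea of Bansal and Khot [6]. Padding with dummy questions goes back to Feige and Kilian [9], and Holmerin and Khot [13] used Label Cover with a mixing property. The amplification follows [2, 24].

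The additional ingredient is Lemma 7.6. It bounds the success of a prover who may give both values to any fraction of the proof bits, and the bound is strong enough to handle three agents.

## 4 MAIN RESULT

**Theorem.** Consider NSW with a fixed number $n$ of agents who all have the same unweighted hypergraph valuation.

1. For every $n\ge3$, it is NP-hard to approximate within $L^\delta$ for every
$$0<\delta<\delta_n:=\frac{\ln(n/2)}{\ln(2e^2n^2)}.$$
In particular, it is NP-hard within $L^{0.08}$.
2. For every $n\ge3$ there is $c_n>0$ such that, for every sufficiently large constant $d$, it is NP-hard to approximate within $2^{c_nd}$ when hyperedges have size at most $d$.
3. For every $\beta\in(0,1)$ and every sufficiently large fixed $n$, it is NP-hard to approximate within $L^{1-\beta}$.

Section 8 shows how far these bounds could be improved. For fixed $n$, the factor $\min\{L^{1-1/n},n^d\}$ is achievable in polynomial time, even for distinct weighted valuations. Thus the polynomial growth in part 1, the exponential growth in part 2 and the limiting exponent in part 3 are best possible unless P = NP.

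When valuations may differ, the exponent $1-1/n$ is optimal for each $n\ge2$ under the Small Set Expansion Hypothesis and NP ⊄ BPP. Under P ≠ NP alone, we do not determine the exact exponent for a given $n$, and we do not settle the case of two agents.

## 5 REDUCTION

The reduction turns a Label Cover instance into a list of DNF formulas, and then turns the formulas into an auction.

Fix $n\ge2$ and $\varepsilon\in(0,1]$, and put $t=\lceil4/\varepsilon\rceil$. Let $q$ be any integer large enough that
$$(q+1)2^{t+1}\le\left(\frac{1+\varepsilon}{1+\varepsilon/2}\right)^q.\tag{1}$$
Put $K=(q+1)2^{t+q}$. By (1), $K\le4^q$. Finally, choose $\eta>0$ so small that
$$\sqrt\eta+2t\big((q+1)^2\eta\big)^{1/4}\le\frac\varepsilon4\left(\frac\varepsilon2\right)^q.\tag{2}$$
Start with an instance from Fact 2.1 for this $\eta$, with right side $W_0$ and right alphabet $\Sigma_0$.

- **Pad the right side.** Put $T=\lceil1/\eta\rceil$, $W=W_0^T$ and $\Sigma=\Sigma_0^T$. For each original edge $(u,w_0)$ with map $\pi_0$, each $j\in[T]$, and each $w\in W$ with $w_j=w_0$, create an edge $(u,w)$ with map $\pi(\sigma)=\pi_0(\sigma_j)$. The new graph is biregular. From now on, edges are edges of this graph.

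- **Define the literals.** A literal is a pair $(w,h)$ with $w\in W$ and $h\in\{\pm1\}^\Sigma$. Its negation is $(w,-h)$. Each such pair of literals is one Boolean variable, and we call one of the two positive. The intended meaning of $(w,h)$ is that $h$ equals 1 at the label of $w$.

- **Define the probes.** A probe at $u\in U$ consists of an edge at $u$, with endpoint $w$ and map $\pi$, a function $g\in\{\pm1\}^\Sigma$, and a coloring $\kappa:\Sigma\to\{0,\dots,q\}$. Given a probe $Q$, a tuple $f=(f_1,\dots,f_t)$ of functions in $\{\pm1\}^{\Sigma_U}$, a color $j$ and a sign $b$, let $\Lambda(Q,f,j,b)$ be the set of literals $(w,h)$ such that, for some $i\in[t]$,
$$h(\sigma)=b\,g(\sigma)f_i(\pi(\sigma))\quad\text{for all }\sigma\text{ with }\kappa(\sigma)\ne j.$$

- **Define the formulas.** Create one DNF formula for each choice of $u$, of $f$, and of $q$ probes $Q_1,\dots,Q_q$ at $u$. It has $K$ terms, indexed by $j\in\{0,\dots,q\}$, $s\in\{\pm1\}^t$ and $b\in\{\pm1\}^q$. The term $(j,s,b)$ is the set of literals
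$$\bigcup_{k=1}^q\Lambda(Q_k,sf,j,b_k),\qquad\text{where } sf=(s_1f_1,\dots,s_tf_t).$$
Let $M$ be the number of formulas, counted with repetition.

- **Choose tuples of formulas.** Let $\mathcal T$ be a list of $\ell$-tuples of formulas. It is specified in Section 6.

- **Define the items.** For each variable, create one item for each off-diagonal cell of an $n\times n$ grid. For a literal $\lambda$ and a *role* $r\in[n]$, let $I(\lambda,r)$ be row $r$ of its grid if $\lambda$ is positive, and column $r$ otherwise.

- **Define the valuation.** For each tuple in $\mathcal T$, each choice of one term from each of its $\ell$ formulas, and each role $r$, create a hyperedge of role $r$. It consists of the sets $I(\lambda,r)$ for all literals $\lambda$ in the chosen terms, together with one new private item. Every agent's value $v(S)$ is the number of hyperedges contained in $S$.

The number $M$ is polynomial in the input size, and each term has at most $d_0=q2^{|\Sigma|}$ literals. The auction therefore has
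$$L=n|\mathcal T|K^\ell\ \text{ hyperedges, each of size at most }\ 1+(n-1)\ell d_0.\tag{3}$$

**Example 5.1.** For $n=3$, a variable $y$ has six items, $12,13,21,23,31,32$.

| role $r$ | $I(y,r)$ | $I(\neg y,r)$ |
| --- | --- | --- |
| 1 | 12, 13 | 21, 31 |
| 2 | 21, 23 | 12, 32 |
| 3 | 31, 32 | 13, 23 |

All three agents can hold $y$, or all three can hold $\neg y$. An agent can also hold both literals in one role, but two agents cannot both do so.

**Notation 5.2.** A set $F$ of literals *doubles* a variable if it contains both of its literals. Let $x(F)$ be the fraction of variables that $F$ doubles. We say that $F$ *hits* a formula if it contains one of its terms. For a set $\Phi$ of formulas, $\mathcal T(\Phi)$ is the number of tuples in $\mathcal T$ whose entries all lie in $\Phi$.

The choice of three agents comes from the following count. A correct labeling gives each agent a term in every formula. Without a good labeling, an agent who doubles a $1/n$ fraction of the variables hits at most about an $n^{-q}$ fraction of the formulas, and each has about $2^q$ terms. This is a loss once $n>2$.

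## 6 MAIN THEOREM

**Theorem 6.1.** The auction of Section 5 has the following properties.

(a) If the Label Cover instance has value 1, some allocation gives every agent value at least $|\mathcal T|$.

(b) If it has value at most $\eta$, then for every allocation there are numbers $x_a\ge0$ with $\sum_ax_a\le1$, and sets of formulas $\Phi_a$, such that
$$|\Phi_a|\le(x_a+\varepsilon)^qM\qquad\text{and}\qquad v(B_a)\le nK^\ell\,\mathcal T(\Phi_a)$$
for every agent $a$.

In the next two proofs we label a set of $M'\ge M$ points cyclically by the formulas. Each formula labels at most $2M'/M$ points. Hence $\Phi_a$ labels at most a $2(x_a+\varepsilon)^q$ fraction of the points.

**Corollary 6.2.** Parts 1 and 2 of the Theorem hold.

*Proof.*

Take the graph of Fact 2.2 with $\Delta=\lceil4(en)^{2q}\rceil$, and label its $M'$ vertices by formulas. Its nontrivial eigenvalues are at most $(en)^{-q}$ in absolute value. Let $\mathcal T$ list the label sequences of all walks with $\ell$ vertices.

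The random-walk matrix restricted to a vertex set of density $y$ has operator norm at most $y+(en)^{-q}$. So the fraction of walks inside that set is at most
$$y\big(y+(en)^{-q}\big)^{\ell-1}\le\big(y+(en)^{-q}\big)^\ell.$$
For $z\ge0$, both $z$ and $1/(en)$ are at most $e^{nz-1}/n$. In case (b), it follows that
$$\frac{\mathcal T(\Phi_a)}{|\mathcal T|}\le\Big(2(x_a+\varepsilon)^q+(en)^{-q}\Big)^\ell\le\left(3\left(\frac{e^{n(x_a+\varepsilon)-1}}{n}\right)^q\right)^\ell.$$
Take the geometric mean over the agents and use $\sum_ax_a\le1$. Every allocation then satisfies
$$NSW\le\frac{n|\mathcal T|}{G^\ell},\qquad\text{where }G=\frac{(ne^{-n\varepsilon})^q}{3K}.$$
Thus the optima in cases (a) and (b) are separated by a factor of $G^\ell/n$.

For fixed $\varepsilon$,
$$\lim_{q\to\infty}\frac{\ln G}{\ln(\Delta K)}=\frac{\ln(n/2)-n\varepsilon}{\ln(2e^2n^2)}.$$
Given $0<\delta<\delta'<\delta_n$, we may therefore fix $\varepsilon$ and $q$ so that $G\ge(\Delta K)^{\delta'}$.

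By (3), $L\le nM'(\Delta K)^\ell$. Taking $\ell$ to be a sufficiently large constant multiple of $\log M'$ gives $G^\ell/n>L^\delta$, and the auction has polynomial size. Since $\delta_n$ increases with $n$ and $\delta_3>0.082$, part 1 follows.

For part 2, keep these constants and take $\ell=\lfloor(d-1)/((n-1)d_0)\rfloor$. All hyperedges have size at most $d$. Since $G>1$, we have $G^\ell/n>2^{c_nd}$ for some $c_n>0$ and all large $d$. ∎

**Corollary 6.3.** Part 3 of the Theorem holds.

*Proof.*

Put $\delta=\beta/5$, and let $C$ be the constant of Fact 2.3. Fix
$$n>\max\{256,\ \delta^{-2},\ 2^{8C/\delta}\}.$$
Take $\varepsilon=n^{-1/2}$, any $q$ satisfying (1), and $\rho=n^{-q/4}$. Apply Fact 2.3 with $N\ge M^C$ of polynomial size, and label $[M']$ by formulas. Let $\mathcal T$ be the resulting list of $N$ tuples. Then
$$K^\ell\le4^{q\ell}\le N^{8C/\log_2n}\le N^\delta,$$
so $L\le nN^{1+\delta}$.

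In case (b), fewer than $\sqrt n$ agents have $x_a>n^{-1/2}$. For these agents we use $\mathcal T(\Phi_a)\le N$. For every other agent, the fraction of $[M']$ labeled by $\Phi_a$ is at most $2(2/\sqrt n)^q<\rho$, so $\mathcal T(\Phi_a)<N^\delta$. Consequently,
$$NSW\le nK^\ell N^\delta N^{1/\sqrt n}\le nN^{3\delta}.$$
In case (a), the optimum is at least $N$. For large $N$, the gap $N^{1-3\delta}/n$ exceeds $L^{1-5\delta}=L^{1-\beta}$. ∎

Case (a) bounds every agent's value from below, and a minimum is at most a geometric mean. All three parts therefore also hold for egalitarian welfare. This has a consequence for graphs.

**Corollary 6.4.** In a graph on $N$ vertices, the largest $k$ for which $K_{k,k,k}$ is a subgraph, not necessarily induced, is NP-hard to approximate within $N^{0.08}$.

*Proof.*

Take the auction of Corollary 6.2 with $n=3$. Form a graph on its hyperedges by joining two hyperedges when they are disjoint. This graph contains $K_{k,k,k}$ exactly when three disjoint bundles each contain at least $k$ hyperedges. ∎

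## 7 PROOF OF MAIN THEOREM

All random choices are uniform unless stated otherwise. We write $w\sim u$ for the endpoint of a random edge at $u$.

**Lemma 7.1.** Padding preserves the value of the Label Cover instance. Moreover, every function $X:W\to[0,1]$ satisfies
$$\mathbb E_u\big(\mathbb E_{w\sim u}X(w)-\mathbb EX\big)^2\le\eta.$$

*Proof.*

An original labeling extends coordinatewise and satisfies the same fraction of edges. Conversely, take a labeling of the padded instance. To label $w_0\in W_0$, choose a random $j$ and a random $w$ with $w_j=w_0$, and use coordinate $j$ of the label of $w$. In expectation, this satisfies the same fraction of edges.

For the second claim, let $X_j(w_0)=\mathbb E[X(w)\mid w_j=w_0]-\mathbb EX$. The functions $w\mapsto X_j(w_j)$ are the projections of $X-\mathbb EX$ onto mutually orthogonal subspaces. Hence $\sum_j\mathbb EX_j^2\le\mathrm{Var}(X)\le1$.

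The difference in the statement is the average of $X_j(w_0)$ over $j$ and the original edges $(u,w_0)$ at $u$. By Jensen's inequality and biregularity, its mean square is at most $\frac1T\sum_j\mathbb EX_j^2\le\eta$. ∎

**Lemma 7.2.** If the instance has value 1, some allocation gives every agent value at least $|\mathcal T|$.

*Proof.*

Fix a labeling $\sigma$ that satisfies all padded edges. Call $(w,h)$ true if $h(\sigma_w)=1$. Exactly one literal of each variable is true.

Consider a formula, and let its probes be $Q_k=(w_k,\pi_k,g_k,\kappa_k)$. There are $q+1$ colors, so some color $j$ differs from all $q$ colors $\kappa_k(\sigma_{w_k})$. Put $s_i=f_i(\sigma_u)$ and $b_k=g_k(\sigma_{w_k})$. Each literal $(w_k,h)\in\Lambda(Q_k,sf,j,b_k)$ satisfies, for some $i$,
$$h(\sigma_{w_k})=b_kg_k(\sigma_{w_k})\cdot s_if_i(\sigma_u)=1.$$
So every formula has a term consisting of true literals.

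Give agent $r$ the sets $I(\lambda,r)$ for all true $\lambda$, and all private items of role $r$. In each grid the agents receive distinct rows or distinct columns, so the bundles are disjoint. Each agent obtains a hyperedge for every tuple in $\mathcal T$. ∎

For the rest of the section, assume that the instance has value at most $\eta$.

**Notation 7.3.** Fix a set $F$ of literals containing at least one literal of each variable, and put $x=x(F)$. Let $F_w(h)$ be the indicator of $(w,h)\in F$, and define
$$D_w(h)=F_w(h)F_w(-h),\qquad P_w(h)=\frac{F_w(h)+F_w(-h)}2,\qquad O_w(h)=\frac{F_w(h)-F_w(-h)}2.$$
Thus $D_w$ indicates the doubled variables. The even part $P_w$ equals 1 on these and $1/2$ elsewhere. For a sign $b$, we have $F_w(bh)=P_w(h)+bO_w(h)$.

For a random probe $Q$ at $u$, let
$$p(u,f)=\Pr_Q\big[\Lambda(Q,f,j,b)\subseteq F\text{ for some sign }b\big].$$
By the symmetry of the colors, this does not depend on $j$.

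Fix $j$ and put $Z=\kappa^{-1}(j)$. Each label lies in $Z$ independently with probability $\gamma=1/(q+1)$. Write $\omega=(w,\pi,g,Z)$. Independently for each $i\in[t]$, obtain $h_i$ from $g\cdot(f_i\circ\pi)$ by replacing its coordinates in $Z$ with random signs. Define
$$Y_{b,i}(u,f)=\mathbb E\Big[O_w(h_i)\prod_{k<i}P_w(h_k)\prod_{k>i}F_w(bh_k)\ \Big|\ u,f\Big].$$

**Lemma 7.4.** For every sign $b$ and every $i\in[t]$,
$$\mathbb E_{u,f}|Y_{b,i}(u,f)|\le\big((q+1)^2\eta\big)^{1/4}.$$

*Proof.*

For a set $\alpha$ of labels, write $\chi_\alpha(h)=\prod_{\sigma\in\alpha}h(\sigma)$. Expand $O_w=\sum_\alpha\widehat O_w(\alpha)\chi_\alpha$. Since $O_w$ is odd, only sets of odd size occur. Parseval's identity gives $\sum_\alpha\widehat O_w(\alpha)^2\le1$.

Let $\pi_\oplus(\alpha)$ be the set of labels in $\Sigma_U$ with an odd number of preimages in $\alpha$. Averaging $O_w(h_i)$ over the replaced coordinates gives
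$$\varphi_\omega(f_i)=\sum_{\alpha\cap Z=\emptyset}\widehat O_w(\alpha)\,\chi_\alpha(g)\,\chi_{\pi_\oplus(\alpha)}(f_i).$$
Given $\omega$ and $f$, the functions $h_1,\dots,h_t$ are independent. Hence $Y_{b,i}=\mathbb E_\omega[\varphi_\omega(f_i)R_\omega]$, where $R_\omega\in[0,1]$ does not depend on $f_i$.

Let $\omega'=(w',\pi',g',Z')$ be an independent copy of $\omega$ at the same $u$. Squaring and averaging over $f_i$ first gives
$$\mathbb E_{u,f}Y_{b,i}^2\le\mathbb E_{u,\omega,\omega'}|\langle\varphi_\omega,\varphi_{\omega'}\rangle|,\tag{4}$$
where the inner product is the average over $f_i$. This inner product is the sum of
$$\widehat O_w(\alpha)\widehat O_{w'}(\alpha')\chi_\alpha(g)\chi_{\alpha'}(g')$$
over the pairs with $\alpha\cap Z=\alpha'\cap Z'=\emptyset$ and $\pi_\oplus(\alpha)=\pi'_\oplus(\alpha')$. Apply Parseval's identity in $(g,g')$, and then average over $Z$ and $Z'$. Using $(1-\gamma)^k\le1/(\gamma k)$ for $k\ge1$, we obtain
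$$\begin{aligned}\mathbb E\langle\varphi_\omega,\varphi_{\omega'}\rangle^2&=\mathbb E\sum_{\pi_\oplus(\alpha)=\pi'_\oplus(\alpha')}(1-\gamma)^{|\alpha|+|\alpha'|}\,\widehat O_w(\alpha)^2\widehat O_{w'}(\alpha')^2\\&\le\frac1{\gamma^2}\,\mathbb E\sum_{\pi_\oplus(\alpha)=\pi'_\oplus(\alpha')}\frac{\widehat O_w(\alpha)^2\widehat O_{w'}(\alpha')^2}{|\alpha||\alpha'|},\end{aligned}\tag{5}$$
where the sums run over sets of odd size.

Now label the instance at random. Each $w$ chooses $\alpha$ with probability $\widehat O_w(\alpha)^2$ and takes a random element of $\alpha$. With the remaining probability it takes an arbitrary label. Each $u$ chooses a random edge, with endpoint $w'$ and map $\pi'$, runs an independent copy of the procedure for $w'$, and applies $\pi'$ to the result.

If $|\alpha|$ is odd, then $\pi_\oplus(\alpha)$ is nonempty. So whenever $\pi_\oplus(\alpha)=\pi'_\oplus(\alpha')$, the chosen elements have the same image with probability at least $1/(|\alpha||\alpha'|)$. The last expectation in (5) is therefore at most the expected fraction of satisfied edges, which is at most $\eta$.

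Combining (4) and (5) with two applications of Cauchy–Schwarz gives $\mathbb E|Y_{b,i}|\le(\eta/\gamma^2)^{1/4}$. ∎

**Lemma 7.5.** We have $\Pr_{u,f}[p(u,f)>x+\varepsilon/2]\le(\varepsilon/2)^q$.

*Proof.*

If $\Lambda(Q,f,j,b)\subseteq F$, then $F_w(bh_i)=1$ for all $i$. Inclusion–exclusion over the two signs gives
$$p(u,f)\le\mathbb E\Big[\prod_iF_w(h_i)+\prod_iF_w(-h_i)-\prod_iD_w(h_i)\ \Big|\ u,f\Big].$$
In each of the first two products, replace the factors by $P_w(h_i)$ in the order $i=1,\dots,t$. For the sign $b$, step $i$ changes the expectation by $|Y_{b,i}|$ in absolute value. Therefore
$$p(u,f)\le\mathbb E\Big[2\prod_iP_w(h_i)-\prod_iD_w(h_i)\ \Big|\ u,f\Big]+\sum_{b,i}|Y_{b,i}|.\tag{6}$$

Let $z$ be the number of indices $i$ with $D_w(h_i)=0$. The expression inside the expectation in (6) equals 1 if $z=0$, and equals $2^{1-z}$ otherwise. In both cases it is at most
$$\frac{t-z+1}{t}=\frac1t+\frac1t\sum_iD_w(h_i).$$
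For $1\le z\le t$, this follows from the convexity of $2^{1-z}$ and the endpoint cases $z=1$ and $z=t$.

Given the edge and $f$, each $h_i$ is uniform, because $g$ is. Put $X(w)=\mathbb E_hD_w(h)$, so that $\mathbb EX=x$. Since $1/t\le\varepsilon/4$, inequality (6) yields
$$p(u,f)\le x+\frac\varepsilon4+\Big(|\mathbb E_{w\sim u}X(w)-x|+\sum_{b,i}|Y_{b,i}|\Big).$$
By Lemma 7.1, Lemma 7.4 and (2), the quantity in parentheses has expectation at most $(\varepsilon/4)(\varepsilon/2)^q$. Markov's inequality completes the proof. ∎

**Lemma 7.6.** Every set $F$ of literals hits at most $(x(F)+\varepsilon)^qM$ formulas.

*Proof.*

If $F$ contains neither literal of a variable, add one of them. This preserves $x=x(F)$ and keeps every hit formula hit. We may therefore use Notation 7.3.

Choose a random formula. Given $u$ and $f$, its probes are independent, and each probe has its own sign $b_k$. So for fixed $j$ and $s$, the probability that $F$ contains the term $(j,s,b)$ for some $b\in\{\pm1\}^q$ is exactly $p(u,sf)^q$.

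For each fixed $s$, the tuple $sf$ is uniform. By a union bound over $j$ and $s$, and then Lemma 7.5, the fraction of formulas hit is at most
$$(q+1)2^t\,\mathbb E_{u,f}\,p(u,f)^q\le(q+1)2^{t+1}(x+\varepsilon/2)^q.$$
Since $x\le1$, we have $\frac{x+\varepsilon}{x+\varepsilon/2}\ge\frac{1+\varepsilon}{1+\varepsilon/2}$. By (1), the last bound is at most $(x+\varepsilon)^q$. ∎

*Proof of Theorem 6.1.*

Part (a) is Lemma 7.2. For part (b), fix an allocation. For each agent $a$, let $r_a$ be a role with the most hyperedges inside $B_a$, and put
$$F_a=\{\lambda:I(\lambda,r_a)\subseteq B_a\},\qquad x_a=x(F_a).$$
Let $\Phi_a$ be the set of formulas hit by $F_a$. Lemma 7.6 gives the required bound on $|\Phi_a|$.

A hyperedge of role $r_a$ inside $B_a$ comes from a tuple whose formulas all lie in $\Phi_a$. Each tuple produces $K^\ell$ hyperedges of that role. By the choice of $r_a$, we get $v(B_a)\le nK^\ell\,\mathcal T(\Phi_a)$.

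Finally, suppose that $F_a$ and $F_{a'}$ double the same variable, where $a\ne a'$. If $r_a=r_{a'}$, both agents hold the same row of its grid. Otherwise, both hold the cell $(r_a,r_{a'})$. Each case contradicts the disjointness of the bundles. Hence $\sum_ax_a\le1$. ∎

## 8 LIMITS OF THE HARDNESS

In this section the agents may have different weighted hypergraph valuations.

**Proposition 8.1.** For every fixed $n\ge2$, NSW can be approximated within $\min\{L^{1-1/n},n^d\}$ in polynomial time.

*Proof.*

We may assume that $OPT>0$. We run two algorithms and keep the better result.

The first enumerates all ways to give one hyperedge to each of the agents $1,\dots,n-1$, with these hyperedges pairwise disjoint. Agent $n$ receives the remaining items. One of the choices takes the heaviest hyperedge inside each of the first $n-1$ optimal bundles. Each of these agents then loses a factor of at most $L$, and agent $n$ loses nothing. This gives the factor $L^{1-1/n}$.

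For the second, assign each item independently to a random agent. Expand $\prod_av_a(B_a)$ as a sum over at most $L^n$ tuples of hyperedges, one for each agent. A tuple of pairwise disjoint hyperedges is assigned to its agents with probability at least $n^{-nd}$. The tuples inside an optimal allocation are pairwise disjoint, and the products of their weights sum to $OPT^n$. Hence
$$\mathbb E\prod_av_a(B_a)\ge n^{-nd}\,OPT^n.$$
The same expansion computes all conditional expectations in polynomial time. The method of conditional expectations [23] then finds an $n^d$-approximate allocation. ∎

The Maximum Balanced Biclique problem asks for a largest $K_{k,k}$ in a bipartite graph with $N$ vertices on each side. Manurangsi [16] proved that, under the Small Set Expansion Hypothesis and NP ⊄ BPP, it has no polynomial-time $N^{1-\gamma}$-approximation for any $\gamma>0$.

**Proposition 8.2.** Under these two assumptions, for every fixed $n\ge2$ and $\beta\in(0,1/2)$, NSW with hypergraph valuations has no polynomial-time $L^{1-1/n-\beta}$-approximation.

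*Proof.*

Suppose that such an algorithm exists, and put $\gamma=\beta/(2n)$. Given a bipartite graph, identify each side with $\mathbb Z_N$.

For each of the polynomially many choices of shifts $s_{ab}\in\mathbb Z_N$, $a\ne b$, build an auction. Agent $a$ has unit-weight hyperedges $H_{a,i}$ for $i\in\mathbb Z_N$, each with a private item. For $a<b$, add a new item to $H_{a,i}$ and $H_{b,j}$ exactly when left vertex $i+s_{ab}$ and right vertex $j+s_{ba}$ are nonadjacent. Then $L=N$, and the hyperedges obtained by any two agents determine a biclique.

Suppose that the graph contains $K_{k,k}$ with $k\ge N^{1-\gamma}$. For random shifts, consider the indices $i$ for which all $n-1$ vertices $i+s_{ab}$ of agent $a$ lie in this biclique. Their expected number is $N(k/N)^{n-1}$. Different agents use different shifts, so some choice achieves this number for all agents at once. For that choice, $OPT\ge N^{1-(n-1)\gamma}$.

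On this auction, the algorithm returns values whose product is at least
$$N^{1+n\beta-n(n-1)\gamma}\ge N^{1+n\beta/2}.$$
The largest value is at most $N$, so the second largest is at least $N^{\beta/2}\ge N^\gamma$. We obtain a biclique with at least $N^\gamma$ vertices on each side, which is an $N^{1-\gamma}$-approximation.

If the graph has no such $K_{k,k}$, a single edge is already an $N^{1-\gamma}$-approximation. Returning the best biclique found contradicts [16]. ∎
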